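\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Minimax Risk of Low-Rank Matrix-Variate Logistic Regression with a Random Intercept}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The low-rank logistic regression model of Taki, Ghassemi, Sarwate and Bajwa contains a mean-zero intercept, which plays no part in their lower bound. We determine its cost when it is random and its law is unknown. For an $m_1\times m_2$ coefficient matrix of rank $r$ and bounded energy, the minimax risk is the sum of a term of order $\min\{1,r(m_1+m_2)/n\}$ and a term that does not depend on the dimensions. If the intercept is bounded by $a$, the second term is $\exp(-\sqrt{8\ln\coth(a/4)\,\ln n})$ up to powers of $\ln n$. Consistent estimation is therefore possible, but no polynomial rate is. We also find the rate for sub-Gaussian intercepts, and the rates for both classes when the energy is bounded away from zero. In all four cases the upper and lower bounds have the same constant in the exponent.
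\end{abstract}

\section{Introduction}
Matrix-variate logistic regression (LR) relates a binary response $y_i$ to a covariate matrix $\bX_i\in\R^{m_1\times m_2}$ through an unknown coefficient matrix $\bB$. Taki et al.~\cite{taki} study it with Gaussian covariates and with $\bB$ of rank $r$ and bounded energy $\|\bB\|_F^2$. They state a minimax lower bound proportional to $r(m_1+m_2)/n$, where $n$ is the number of samples. Their model includes an intercept $z$, about which they assume only that $\E[z]=0$, and their divergence computation takes $z=0$.

An intercept shared by all samples is just one more parameter. We consider the other reading of this assumption, in which each sample has its own unobserved copy of $z$:
\begin{equation}\label{model}
\bbP(y_i=1\mid \bX_i,z_i)=\frac{1}{1+\exp(-\langle\bB,\bX_i\rangle-z_i)}.
\end{equation}
This is the usual way to allow for omitted variables that are independent of the recorded ones. Our question is how accurately $\bB$ can be estimated when the law of $z_i$ is unknown.

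Later work extends the lower bound of \cite{taki} to tensor generalized linear models \cite{taki2} and studies how the norm of the coefficients affects the risk of Gaussian LR \cite{hsu,chen}. The link function is known in all of it. For an unknown link, Plan, Vershynin and Yudovina \cite{plan} estimate a low-rank $\bB$ up to a scalar factor at the parametric rate. That factor is what remains to be found in \eqref{model}. Random intercepts are known to attenuate logistic coefficients \cite{zeger}, and Follmann and Lambert \cite{follmann} fit their law nonparametrically. Wang and Louis \cite{wang} found an intercept law, with exponential tails, under which the marginal model is again exactly logistic with smaller coefficients.

The closest work on rates concerns a scale parameter in a directly observed convolution. Ishwaran \cite{ishwaran} identifies the scale of a location mixture through tail constraints on the mixing law, and shows that it need not be estimable at the parametric rate. Butucea and Matias \cite{butucea} obtain logarithmic rates for an unknown noise level. Khan and Tamer \cite{khan} show, for other parameters, that rates in binary response models can depend on the relative tails of covariates and errors. We know of no earlier minimax rate for $\bB$ in \eqref{model}, even for $m_1=m_2=1$.

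We find this rate for bounded and for sub-Gaussian intercepts. For fixed dimensions, our lower bound over the energy ball exceeds that of \cite{taki} by a factor $n^{1-o(1)}$, and we give an estimator that matches it. The proof uses the identity of \cite{wang} and the direction estimator of \cite{plan}. Bounding a risk by a modulus of continuity goes back to Donoho and Liu \cite{donoho}, and pairing moment matching with Chebyshev polynomials is familiar from Wu and Yang \cite{wu}, among others. The new step is to view an error in scale as mass that leaks into the tails of the intercept law, and to determine how much of this mass can be hidden.

\section{Model and Problem Formulation}
Bold capitals denote matrices, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. The variable $G$ is standard normal, and $\|f\|^2=\E f(G)^2$. The Chebyshev polynomials of the first and second kinds are $T_j$ and $U_j$. For a polynomial $Q$, we write $\|Q\|_1$ for the sum of the absolute values of its coefficients. This norm is submultiplicative, and $\|T_j\|_1,\|U_j\|_1\le3^j$. We put
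\[
L=\ln n,\qquad p=r(m_1+m_2),\qquad g(s)=\ln\coth(s/4),\qquad \phi(x)=\frac{x}{1+\sqrt{1-x^2}} .
\]
The increasing function $\phi$ inverts $u\mapsto 2u/(1+u^2)$ on $[-1,1]$. For $s>0$ we have $\phi(\tanh(s/2))=e^{-g(s)}$ and $g(s)\ge2e^{-s/2}$. For $s\ge1$ we also have $g(s)\le3e^{-s/2}$.

We observe $n$ i.i.d.\ pairs $(\bX_i,y_i)$ from \eqref{model}. The entries of $\bX_i$ are i.i.d.\ $\cN(0,1)$. (Variance $\sigma^2$ reduces to this case on replacing $\bB$ by $\sigma\bB$.) The intercept $z_i$ is independent of $\bX_i$ and has an unknown law $\nu$. For $1\le r\le\min\{m_1,m_2\}$ and $0\le d_0<d$, the coefficient matrix belongs to
\[
\mathcal B=\{\bB\in\R^{m_1\times m_2}:\ \operatorname{rank}(\bB)\le r,\ d_0\le\|\bB\|_F<d\}.
\]
The choice $d_0=0$ gives the ball of \cite{taki}, with ranks below $r$ included.

Some restriction on the tails of $\nu$ is needed. By \cite{wang} (see Lemma~\ref{bridge}), a smaller multiple of $\bB$ with no intercept produces exactly the same data as $\bB$ with a suitable mean-zero intercept that has exponential tails. We therefore let $\nu$ range over a class $\cZ$, which is one of
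\[
\cZ^{\rm bd}_a=\{\nu:\ \E z=0,\ |z|\le a\},\qquad
\cZ^{\rm sg}_v=\{\nu:\ \E z=0,\ \bbP(|z|>s)\le2e^{-s^2/(2v)}\text{ for all }s\ge0\},
\]
with $a,v>0$. The minimax risk is
\[
\varepsilon^*=\inf_{\widehat\bB}\ \sup_{\bB\in\mathcal B,\ \nu\in\cZ}\ \E\|\widehat\bB-\bB\|_F^2 .
\]

The numbers $d_0,d$ and the class $\cZ$ are fixed. Positive constants $c,C,c_0,c_1,\dots$, the terms $O(\cdot)$ and $o(\cdot)$, and the meaning of ``large $n$'' may depend on them. They never depend on $r,m_1,m_2$. The values of $c$ and $C$ may change from line to line.

\section{Minimax Risk for Low-Rank Matrix Logistic Regression with a Random Intercept}
The risk separates into two terms. The first counts the degrees of freedom of $\bB$. The second is the cost of estimating the single number $\|\bB\|_F$.

\subsection{Main Result}
\begin{theorem}\label{main}
There are sequences $\psi_n^-$ and $\psi_n^+$, independent of $r,m_1,m_2$, such that for all large $n$,
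\[
c\min\Big\{1,\frac{r(m_1+m_2)}{n}\Big\}+\psi_n^-\ \le\ \varepsilon^*\ \le\ C\min\Big\{1,\frac{r(m_1+m_2)}{n}\Big\}+\psi_n^+ .
\]
Both sequences have the following form.
\begin{enumerate}
\item[(a)] If $\cZ=\cZ_a^{\rm bd}$ and $d_0=0$, then
\[
\psi_n^\pm=(\ln n)^{O(1)}\exp\Big(-\sqrt{8\ln\coth(a/4)\,\ln n}\Big).
\]
\item[(b)] If $\cZ=\cZ_a^{\rm bd}$ and $d_0>0$, then
\[
\psi_n^\pm=\frac{(\ln n)^{O(1)}}{n}\exp\Big(\frac{2}{d_0^2}\ln^2\frac{\ln n}{\ln\ln n}\Big).
\]
\item[(c)] If $\cZ=\cZ_v^{\rm sg}$ and $d_0=0$, then
\[
\psi_n^\pm=\exp\Big(-\frac{4+o(1)}{v}(\ln\ln n)^2\Big).
\]
\item[(d)] If $\cZ=\cZ_v^{\rm sg}$ and $d_0>0$, then
\[
\psi_n^\pm=n^{-2d_0^2/(2d_0^2+v)+o(1)} .
\]
\end{enumerate}
The estimator that attains the upper bounds does not use $d_0$.
\end{theorem}

\subsection{Roadmap for Theorem \ref{main}}
For a finite signed measure $\nu$, define
\[
F_\nu(t)=\int\tanh\frac{t+z}{2}\,\nu(dz).
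\]
Under \eqref{model}, $\E[2y_i-1\mid\bX_i]=F_\nu(\langle\bB,\bX_i\rangle)$. We use throughout the coordinates $x=\tanh(t/2)$ and $\zeta=\tanh(z/2)$, in which
\begin{equation}\label{kernel}
\tanh\frac{t+z}{2}=\frac{x+\zeta}{1+x\zeta}=\zeta+(1-\zeta^2)\frac{x}{1+x\zeta},
\qquad 1-x^2\ge e^{-|t|},\qquad 1-\zeta^2\ge e^{-|z|}.
\end{equation}
Up to sign, the nonconstant Taylor coefficients of $F_\nu$ in $x$ are thus the moments of $\zeta$ under $(1-\zeta^2)\nu(dz)$.

Here is an informal account of part (a). Multiplying $\bB$ by $1-\delta$ has the same effect as a change of $\nu$ that puts mass of order $\delta$ far outside $[-a,a]$. The first $N$ moments expose this mass when $\delta$ exceeds about $e^{-g(a)N}$, because $T_N(\coth(a/2))=\cosh(g(a)N)$. When $b=\|\bB\|_F$ is small, the data reveal $N$ moments only if $b^N$ exceeds about $n^{-1/2}$. The largest undetectable error $b\delta$ is therefore about $\max_N n^{-1/(2N)}e^{-g(a)N}$, whose square is the rate in (a). When $b$ is bounded below, the useful samples are instead the rare ones with large $|\langle\bB,\bX_i\rangle|$.

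The two terms of the risk add because an error in the estimated direction of $\bB$ acts as a small Gaussian addition to the intercept. It can be absorbed into the unknown law $\nu$.

\section{Proof of Main Result}
The proof rests on four lemmas, which are proved in the Appendix. Write $\nu_{[\eta]}=\nu*\cN(0,\eta^2)$ and
\[
\cZ^+=\{\nu_{[\eta]}:\ \nu\in\cZ,\ 0\le\eta\le d\}.
\]
Every law in $\cZ^+$ satisfies $\bbP(|z|>s)\le Ce^{-cs^2}$ and $\E e^{-|z|}\ge c$. Let $A_0=\min\{a,1\}$ in the bounded case and $A_0=1$ in the sub-Gaussian case.

The first lemma converts a change of scale into a change of intercept. Identity \eqref{scale} is a direct consequence of the result of Wang and Louis \cite{wang}.

\begin{lemma}\label{bridge}
For $0<\lambda<1$, let $\beta_\lambda$ have density
\[
s\mapsto\frac{\sin\pi\lambda}{2\pi(\cosh\lambda s+\cos\pi\lambda)} .
\]
Let $\nu^\lambda$ be the law of $z/\lambda+\beta_\lambda$, where $z\sim\nu$ is independent of $\beta_\lambda$. Then
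\begin{equation}\label{scale}
F_\nu(\lambda t)=F_{\nu^\lambda}(t)\qquad(t\in\R).
\end{equation}
If $\nu\in\cZ^+$, the density of $\nu^\lambda$ at $s$ is at least $c\sin(\pi\lambda)e^{-|s|}$. If $\delta=1-\lambda\le1/2$, then $\E|\beta_\lambda|\le C\delta\ln(1/\delta)$.
\end{lemma}

The second lemma constructs the hypotheses for the lower bounds. It moves the leaked mass back into $[-A,A]$. A polynomial $Q$ determines where on the real line the resulting change in $F$ is allowed to appear.

\begin{lemma}\label{fold}
Let $A\ge A_0$, $0<w\le1$ and $0<\delta\le1/2$. Put
\[
\lambda=1-\delta,\quad \tilde\delta=\delta\ln(1/\delta),\quad \kappa=\tanh(A/2),\quad u(t)=\phi(\kappa\tanh(t/2)),\quad u_0=e^{-g(A)} .
\]
Let $\nu_0$ be the law that is uniform on $[-A,A]$ with probability $w$ and equals $0$ otherwise. Let $Q$ be a real polynomial of degree $N\ge1$ that satisfies $|Q|\le1=Q(u_0^2)$ on $[0,u_0^2]$ and is nondecreasing on $[u_0^2,\infty)$. Put $\Gamma=N^2\|Q\|_1^2/Q(1)$. There is a constant $c_0$ such that, if
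\begin{equation}\label{room}
\tilde\delta\,\Gamma\le c_0w/A,
\end{equation}
then some symmetric probability law $\nu_1\le2\nu_0^\lambda$ on $[-A,A]$ satisfies
\[
|F_{\nu_1}(t)-F_{\nu_0}(\lambda t)|\le C\tilde\delta\,|Q(u(t)^2)|\qquad(t\in\R).
\]
\end{lemma}

The third lemma is the converse: two close regression functions have close scales. Its first inequality is used for $d_0=0$ and its second for $d_0>0$.

\begin{lemma}\label{stable}
Let $\nu_1,\nu_2\in\cZ^+$, $0<b\le d$ and $|b'|\le b$, and suppose that
\[
\|F_{\nu_1}(b\,\cdot)-F_{\nu_2}(b'\,\cdot)\|\le\rho .
\]
Put $\delta=1-b'/b$. Then either $b\le C\rho$, or the following hold for every $A\ge A_0$ and every even $N\ge2$, with $w=\nu_1(|z|>A)$ and a constant $c_1\le1$:
\begin{align}
\delta&\le CN^4\big(e^{-g(A)N}+w\big)&&\text{if }\rho\le(c_1b)^{N+1},\label{stab1}\\
\delta&\le Ce^{2\tau+g(\tau-1)N}\big(e^{-g(A)N}+w+\rho\,e^{\tau^2/(4b^2)}\big)&&\text{for every }\tau\ge2.\label{stab2}
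\end{align}
\end{lemma}

The last lemma reduces the matrix problem to one dimension.

\begin{lemma}\label{reduce}
For large $n$ one can compute from the data a matrix $\widehat\bH$ with $\|\widehat\bH\|_F=1$ and a function $\hat f$ with the following properties. Put $b_1=\langle\bB,\widehat\bH\rangle$ and $\eta=\|\bB-b_1\widehat\bH\|_F$. For all $\bB\in\mathcal B$ and $\nu\in\cZ$,
\[
\E\eta^2\le C\min\{1,p/n\},\qquad
\bbP\Big(\|\hat f-F_{\nu_{[\eta]}}(b_1\,\cdot)\|<L^2/\sqrt n\Big)\ge1-1/n .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem \ref{main}, lower bounds]
It suffices to bound $\varepsilon^*$ below by each of the two terms separately. We begin with $\psi_n^-$.

Let $\bH$ be a rank-one matrix of unit norm. We compare the hypotheses $(b\bH,\nu_1)$ and $(\lambda b\bH,\nu_0)$, with the laws of Lemma~\ref{fold}. If $\nu_0\in\cZ$, Jensen's inequality and \eqref{kernel} give $1-F_{\nu_0}(\lambda t)^2\ge ce^{-|t|}$. The Kullback--Leibler (KL) divergence is at most the $\chi^2$ divergence. The KL divergence between the two laws of the full sample is therefore at most
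\begin{equation}\label{kl}
n\,\E\frac{(F_{\nu_1}(t)-F_{\nu_0}(\lambda t))^2}{1-F_{\nu_0}(\lambda t)^2}\le Cn\tilde\delta^2 I,
\qquad I=\E\big[e^{|t|}Q(u(t)^2)^2\big],\quad t=bG .
\end{equation}
If both hypotheses are admissible and $n\tilde\delta^2I\to0$, Le Cam's lemma \cite{yu} gives $\varepsilon^*\ge c\,b^2\delta^2$.

We record three estimates. The formula for $\phi$ gives $|u(t)|/u_0\le|x|\le|t|$. Hence, for the monomial $Q_N(\omega)=(\omega/u_0^2)^N$, the Cauchy--Schwarz inequality and $\E G^{8N}\le(8N)^{4N}$ give
\begin{equation}\label{mono}
\Gamma=N^2e^{2g(A)N},\qquad I\le C(8Nb^2)^{2N}.
\end{equation}
Next, the Gaussian moment generating function gives, for $\tau\ge0$,
\begin{equation}\label{mgf}
\E\exp\Big(|t|+\frac{\tau}{b^2}(|t|-\tau)\Big)\le C\exp\Big(\tau-\frac{\tau^2}{2b^2}\Big).
\end{equation}
In (b) and (d) we take $b=d_0/\lambda$, so that both matrices lie in $\mathcal B$ for large $n$. There $\delta\tau^2\to0$, so $b$ may be replaced by $d_0$ on the right of \eqref{mgf}.

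\emph{Case (a).} Write $g=g(a)$ and take $A=a$, $w=1$, $Q=Q_N$, with
\[
N=\big\lceil\sqrt{L/(8g)}\,\big\rceil,\qquad \delta=N^{-4}e^{-2gN},\qquad b=N^{-1}n^{-1/(4N)} .
\]
By \eqref{mono}, $\tilde\delta\Gamma=O(1/N)$, so \eqref{room} holds, and $nI\le C(8/N)^{2N}\to0$. Both laws are symmetric and supported on $[-a,a]$. Therefore
\[
\varepsilon^*\ge cN^{-10}\exp\Big(-\frac{L}{2N}-4gN\Big)\ge cL^{-5}e^{-\sqrt{8gL}} .
\]

\emph{Case (b).} Take $A=a$ and $w=1$. With a small constant $c_2$, let
\[
M=\lfloor c_2L/\ln L\rfloor,\qquad \tau=2\ln(2M+1),\qquad J=\lceil\tau/d_0^2\rceil,\qquad
Q(u^2)=\Big(\frac{U_{2M}(u/u_0)}{2M+1}\Big)^{J}.
\]
Since $U_{2M}$ is even, $Q$ is a polynomial of degree $MJ$, and it meets the conditions of Lemma~\ref{fold}. For small $c_2$ we have $\Gamma\le(MJ)^2(3/u_0)^{4MJ}\le n^{1/4}$. Moreover,
\[
|U_{2M}(u/u_0)|\le(1-u^2/u_0^2)^{-1/2}\le(1-x^2)^{-1/2}\le e^{|t|/2}.
\]
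Thus $Q(u^2)^2\le\min\{1,e^{J(|t|-\tau)}\}$. Since $J\ge\tau/b^2$, \eqref{mgf} gives $I\le CL^2e^{-\tau^2/(2d_0^2)}$. Choose
\[
\delta=n^{-1/2}L^{-3}e^{\tau^2/(4d_0^2)}=n^{-1/2+o(1)}.
\]
Then \eqref{room} holds and $n\tilde\delta^2I\le CL^{-2}$. Since $\tau=2\ln(L/\ln L)+O(1)$, the bound $\varepsilon^*\ge c\delta^2$ has the form in (b).

\emph{Cases (c) and (d).} In both cases $A\to\infty$, and we take
\[
w=\tfrac12e^{-A^2/(2v)},\qquad N=\lceil e^{A/2}\rceil,\qquad Q=Q_N,\qquad \delta\le we^{-2A}.
\]
Then $g(A)N\le C$, $\Gamma\le Ce^A$ and $\tilde\delta\le CA^2e^{-2A}w$, so \eqref{room} holds. Clearly $\nu_0\in\cZ_v^{\rm sg}$. For $\nu_1$, the tail condition needs checking only for $s_0<s<A$, where $s_0=\sqrt{2v\ln2}$. For such $s$,
\[
\nu_1(|z|>s)\le2\big(w+\E|\beta_\lambda|/s_0\big)\le4w\le2e^{-s^2/(2v)} .
\]
Hence $\nu_1\in\cZ_v^{\rm sg}$.

For (c), take $A=2\ln L$, $\delta=we^{-2A}$ and $b=N^{-1}n^{-1/(4N)}\ge c/L$. As in (a), $nI\to0$. Thus
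\[
\varepsilon^*\ge c\,b^2\delta^2=\exp\big(-4(\ln L)^2/v-O(\ln L)\big).
\]

For (d), define $A$ by
\begin{equation}\label{balance}
A^2\Big(\frac1v+\frac1{2d_0^2}\Big)=L,\qquad\text{so that}\qquad
e^{-A^2/v}=\frac{e^{A^2/(2d_0^2)}}{n}=n^{-2d_0^2/(2d_0^2+v)} .
\end{equation}
Take $\delta=w\exp(-L^{2/3})$ and $\tau=A-4\ln L$. If $|t|\le\tau$, then $|u(t)|\le e^{-g(\tau)}$, so
\[
Q(u^2)\le e^{2N(g(A)-g(\tau))}\le Ce^{-4L^2}.
\]
For $|t|>\tau$ we use $|Q|\le1$ and \eqref{mgf}. Together these give $I\le\exp(-A^2/(2d_0^2)+O(\sqrt L\ln L))$. By \eqref{balance}, $n\tilde\delta^2I\to0$, and $\varepsilon^*\ge c\delta^2$ has the form in (d).

\emph{The dimension term.} This step is standard. Let $z=0$ and $k=r\max\{m_1,m_2\}-1$. If $k=0$, then $p/n=2/n\le\psi_n^-$ for large $n$. Otherwise $p\le4k$. Consider matrices supported on $r$ fixed rows or columns, which contain $k+1$ entries. Set one entry to $d_0$ and the others to $\pm\gamma$, where $\gamma^2=\min\{1/n,(d^2-d_0^2)/(2k)\}$. These matrices lie in $\mathcal B$. The second derivative of $\ln(1+e^t)$ is at most $1/4$, so changing one sign gives KL divergence at most $n(2\gamma)^2/8\le1/2$. Assouad's lemma \cite{yu} yields $\varepsilon^*\ge ck\gamma^2\ge c\min\{1,p/n\}$.
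\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}, upper bounds]
Take $\widehat\bH$ and $\hat f$ from Lemma~\ref{reduce}. Call a triple $(\hat b,\hat\nu,\hat\eta)\in[-d,d]\times\cZ\times[0,d]$ feasible if
\[
\|\hat f-F_{\hat\nu_{[\hat\eta]}}(\hat b\,\cdot)\|<L^2/\sqrt n .
\]
Choose a feasible triple whose $\hat\eta$ is within $1/n$ of the infimum over feasible triples. Searching a countable dense set makes this choice measurable. Put $\hat b=0$ if no triple is feasible. The estimator is $\widehat\bB=\hat b\widehat\bH$, and
\[
\|\widehat\bB-\bB\|_F^2=(\hat b-b_1)^2+\eta^2 .
\]

With probability at least $1-1/n$ the triple $(b_1,\nu,\eta)$ is feasible, and then $\bar\eta=\max\{\eta,\hat\eta\}\le\eta+1/n$. By Lemma~\ref{reduce}, it suffices to show that on this event
\begin{equation}\label{goal}
(\hat b-b_1)^2\le C\bar\eta^2+\psi_n^+ .
\end{equation}
The true and fitted regression functions are within $\rho=2L^2/\sqrt n$ of each other. After ordering them, and reflecting their common argument if necessary, Lemma~\ref{stable} applies with $b=\max\{|\hat b|,|b_1|\}$ and $b\delta=|\hat b-b_1|$. If $b\le C\rho$, then $(\hat b-b_1)^2\le CL^4/n$, which is within each of the four rates. We may therefore use \eqref{stab1} and \eqref{stab2}.

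\emph{Large $\bar\eta$.} Suppose that $\bar\eta>L^{-2}$. We claim that $b\delta\le C\bar\eta$. This is trivial unless $b\ge\bar\eta$ and $\bar\eta$ is below a small constant. Let $N$ be the least even integer above $\bar\eta^{-1/4}$, and let $A=\ln N$. Then $N\le2\sqrt L$, so
\[
(c_1b)^{N+1}\ge(c_1L^{-2})^{2\sqrt L+1}\ge\rho
\]
for large $n$. By \eqref{stab1},
\[
\delta\le CN^4\big(e^{-2\sqrt N}+e^{-c\ln^2N}\big)\le CN^{-4}\le C\bar\eta .
\]

From now on $\bar\eta\le L^{-2}$. The Gaussian part of either intercept then exceeds $1/L$ in absolute value with probability at most $2e^{-L^2/2}$. Consequently
\begin{equation}\label{small}
w\le\sup_{\nu'\in\cZ}\nu'(|z|>A-1/L)+2e^{-L^2/2},\qquad b^2\ge b_1^2=\|\bB\|_F^2-\eta^2\ge d_0^2-L^{-4}.
\end{equation}

\emph{Case (a).} Write $g=g(a)$ and take $A=a+1/L$, so that $g(A)\ge g-C/L$. Let $N$ be the largest even integer in $[2,L]$ with $\rho\le(c_1b)^{N+1}$. If there is none, then $b\le C\rho^{1/3}$, which is polynomially small in $n$. Otherwise \eqref{stab1} and \eqref{small} give $\delta\le CL^4e^{-gN}$. If $N>L-2$, this too is polynomially small. In the remaining case, maximality gives $c_1b<\rho^{1/(N+3)}$, and so
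\[
b\delta\le CL^4\exp\Big(-\frac{\ln(1/\rho)}{N+3}-g(N+3)\Big)\le CL^4e^{-2\sqrt{g\ln(1/\rho)}}\le CL^4e^{-\sqrt{2gL}} .
\]
Thus \eqref{goal} holds with $\psi_n^+=CL^8e^{-\sqrt{8gL}}$.

\emph{Case (b).} Take $A=a+1$ and $\tau=2\ln(L/\ln L)$, and let $N$ be the least even integer above $L/g(A)$. Then $2\tau+g(\tau-1)N=O(\ln L)$ and $e^{-g(A)N}+w\le2/n$. By \eqref{stab2} and \eqref{small},
\[
\delta^2\le L^{C}n^{-1}e^{\tau^2/(2d_0^2)},
\]
which is the rate in (b).

\emph{Case (c).} Put $\ell=(\ln L)^3$. If $b\le e^{-\ell}$, then \eqref{goal} is immediate. Otherwise let $N$ be the largest even integer below $L/(4\ell)$, so that $\rho\le(c_1b)^{N+1}$ for large $n$. Take $A=2\ln(N/\ell)=(2-o(1))\ln L$. Then $g(A)N\ge2\ell$. By \eqref{stab1} and \eqref{small},
\[
\delta\le CL^4(e^{-2\ell}+w)\le\exp\big(-(2-o(1))(\ln L)^2/v\big),
\]
whose square is the rate in (c).

\emph{Case (d).} Take $A$ from \eqref{balance}. Let $N$ be the least even integer above $Le^{A/2}$, and let $\tau=2\ln N=A+O(\ln L)$. Then $g(\tau-1)N\le C$, $g(A)N\ge2L$ and $e^{2\tau}=n^{o(1)}$. By \eqref{stab2} and \eqref{small},
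\[
\delta^2\le n^{o(1)}\big(e^{-A^2/v}+n^{-1}e^{A^2/(2d_0^2)}\big).
\]
By \eqref{balance}, this is the rate in (d).
\end{IEEEproof}

\section{Discussion and Conclusion}
Counting degrees of freedom accounts for only part of the risk in \eqref{model}. Consider the whole energy ball and a target mean squared error $\varepsilon\to0$. For intercepts bounded by $a$, Theorem~\ref{main}(a) shows that the sample size that is necessary and sufficient is
\[
\Theta\Big(\frac{r(m_1+m_2)}{\varepsilon}\Big)+\exp\Big((1+o(1))\frac{\ln^2(1/\varepsilon)}{8\ln\coth(a/4)}\Big).
\]
For every $a>0$ the second term is superpolynomial in $1/\varepsilon$. For sub-Gaussian intercepts it becomes $\exp\exp\big((\tfrac12+o(1))\sqrt{v\ln(1/\varepsilon)}\big)$. The saving from low rank is kept in full, since the second term is added to the first and does not multiply it. No rank constraint can reduce the second term, because its lower bound uses multiples of one known rank-one matrix.

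The hardest coefficient matrices are weak ones. Excluding them improves the rate to $n^{-1+o(1)}$ for bounded intercepts, although the risk still exceeds $1/n$ by more than any power of $\ln n$. For sub-Gaussian intercepts it gives a polynomial rate, with an exponent set by the ratio $v/d_0^2$.

The theorem holds $a$, $v$, $d_0$ and $d$ fixed, and it leaves the lower-order factors in (a)--(d) undetermined. The estimator uses $r$, $d$ and $\cZ$, and we make no claim about its running time. The Gaussian design matters both in Lemma~\ref{reduce} and in the rates (b) and (d), which depend on the tails of $\langle\bB,\bX_i\rangle$.

\section{Appendix}

\begin{IEEEproof}[Proof of Lemma \ref{bridge}]
Wang and Louis \cite{wang} prove that
\[
\E\frac{1}{1+e^{-t-\beta_\lambda}}=\frac{1}{1+e^{-\lambda t}}\qquad(t\in\R).
\]
Replacing $t$ by $t+z/\lambda$ and averaging over $z$ gives \eqref{scale}. The density of $\nu^\lambda$ at $s$ is
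\[
\E\frac{\sin\pi\lambda}{2\pi(\cosh(\lambda s-z)+\cos\pi\lambda)}\ge\frac{\sin\pi\lambda}{4\pi}\,e^{-|s|}\,\E e^{-|z|},
\]
which proves the second claim. For $\lambda\ge1/2$, the density of $\beta_\lambda$ is at most $\delta/(2\cosh(s/2)-2)$. Hence
\[
\E|\beta_\lambda|\le\delta+\delta\int_\delta^\infty\frac{s\,ds}{\cosh(s/2)-1}\le C\delta\ln(1/\delta).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{fold}]
\emph{Step 1: the law $\nu_0^\lambda$.} This law is symmetric. Treating the atom and the uniform part of $\nu_0$ separately gives
\begin{equation}\label{outside}
\nu_0^\lambda(|z|>A)\le\delta+\E|\beta_\lambda|/A\le C\tilde\delta .
\end{equation}
Since $\Gamma\ge\|Q\|_1\ge Q(1)\ge1$, condition \eqref{room} with small $c_0$ ensures $\E|\beta_\lambda|\le A/2$. The density of $\nu_0^\lambda$ on $[-A,A]$ is then at least
\begin{equation}\label{inside}
\frac{w\lambda}{2A}\,\bbP(0\le\beta_\lambda\le A)\ge\frac{w}{16A}.
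\end{equation}

\emph{Step 2: signed measures on $[-A,A]$.} For symmetric measures we may replace the kernel \eqref{kernel} by its average over $\pm\zeta$. With $u=u(t)$, so that $\kappa x=2u/(1+u^2)$, this average is
\begin{equation}\label{sym}
\frac{x(1-\zeta^2)}{1-x^2\zeta^2}=(1-\zeta^2)\frac{2u}{\kappa}K_\zeta(u^2),\qquad
K_\zeta(\omega)=\frac{1+\omega}{(1+\omega)^2-4\omega\zeta^2/\kappa^2}.
\end{equation}
Its absolute value is at most $1$, and it equals $1$ at $x=1$, where $u=u_0$.

For $|\zeta|\le\kappa$, put $\xi=\zeta/\kappa$. The generating function of the $U_j$ gives $K_\zeta(\omega)=\sum_{j\ge0}U_{2j}(\xi)\omega^j$. Given a real polynomial $R(\omega)=\sum_jR_j\omega^j$, let $\chi_R$ be the symmetric signed measure on $[-A,A]$ whose density with respect to $dz$ is
\[
\frac1{\pi\kappa}\sqrt{1-\xi^2}\,\sum_jR_jU_{2j}(\xi).
\]
This density is at most $\|R\|_1/\kappa$ in absolute value. Since $(1-\zeta^2)\,dz=2\kappa\,d\xi$, orthogonality of the $U_j$ yields
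\begin{equation}\label{represent}
F_{\chi_R}(t)=\frac{2u}{\kappa}R(u^2).
\end{equation}

\emph{Step 3: replacing one leaked point.} Let $\kappa<|\zeta|<1$, and write $|\zeta|=\kappa(s+1/s)/2$ with $1<s<1/u_0$. Put $\omega_\pm=s^{\pm2}$. Then
\[
K_\zeta(\omega)=\frac{1+\omega}{(1-\omega/\omega_-)(1-\omega/\omega_+)},\qquad u_0^2<\omega_-<1<\omega_+ .
\]
In particular, $Q(\omega_-)\ge1$ and $Q(\omega_+)\ge Q(1)\ge1$. Define the polynomials
\[
P_\pm(\omega)=\frac{1-Q(\omega)/Q(\omega_\pm)}{1-\omega/\omega_\pm},\qquad
R^\zeta(\omega)=(1+\omega)P_-(\omega)P_+(\omega)+\gamma_\zeta Q(\omega),
\]
where $\gamma_\zeta$ is chosen so that $R^\zeta(u_0^2)=K_\zeta(u_0^2)$. The first term of $R^\zeta$ equals
\[
K_\zeta(\omega)\Big(1-\frac{Q(\omega)}{Q(\omega_-)}\Big)\Big(1-\frac{Q(\omega)}{Q(\omega_+)}\Big).
\]
It differs from $K_\zeta$ by at most $3K_\zeta|Q|$ on $[0,u_0^2]$, and $0\le\gamma_\zeta\le K_\zeta(u_0^2)$. Since \eqref{sym} is bounded by $1$,
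\begin{equation}\label{oneerror}
(1-\zeta^2)\frac{2|u|}{\kappa}\,\big|K_\zeta(u^2)-R^\zeta(u^2)\big|\le4|Q(u^2)| .
\end{equation}

We next bound the coefficients. Write
\[
P_-(\omega)=\frac{\omega_-}{Q(\omega_-)}\cdot\frac{Q(\omega_-)-Q(\omega)}{\omega_--\omega}.
\]
Expanding the divided difference of each monomial and using $\omega_-<1$ gives $\|P_-\|_1\le N\|Q\|_1$. For $P_+$, expand $(1-\omega/\omega_+)^{-1}$ as a geometric series. Each of the $N$ coefficients of $P_+$ is then at most $1+\|Q\|_1/Q(\omega_+)\le2\|Q\|_1/Q(1)$ in absolute value. Finally, $(1-\zeta^2)\gamma_\zeta\le\kappa/(2u_0)\le1$. Therefore $(1-\zeta^2)\|R^\zeta\|_1\le5\Gamma$.

\emph{Step 4: the new law.} Set
\[
R=\int_{|z|>A}(1-\zeta^2)R^\zeta\,\nu_0^\lambda(dz),\qquad \nu_1=\nu_0^\lambda\big|_{[-A,A]}+\chi_R .
\]
By \eqref{outside}, $\|R\|_1\le C\tilde\delta\Gamma$. For small $c_0$, \eqref{room} and \eqref{inside} give $0\le\nu_1\le2\nu_0^\lambda$. By \eqref{scale}, \eqref{sym} and \eqref{represent},
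\[
F_{\nu_1}(t)-F_{\nu_0}(\lambda t)=\int_{|z|>A}(1-\zeta^2)\frac{2u}{\kappa}\big(R^\zeta(u^2)-K_\zeta(u^2)\big)\,\nu_0^\lambda(dz).
\]
By \eqref{outside} and \eqref{oneerror}, this is at most $C\tilde\delta|Q(u^2)|$ in absolute value. As $t\to\infty$ we have $u\to u_0$, so the right side tends to $0$ by dominated convergence. The left side tends to $\nu_1(\R)-1$. Hence $\nu_1$ is a probability law.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{stable}]
For $\nu\in\cZ^+$ and $|s|\le d$, Gaussian integration by parts gives
\begin{equation}\label{stein}
\E[GF_\nu(sG)]=s\,\E F_\nu'(sG),\qquad c\le\tfrac12\E e^{-|sG|-|z|}\le\E F_\nu'(sG)\le\tfrac12 .
\end{equation}
Therefore $cb\le\max\{b',0\}/2+\rho$. So either $b\le C\rho$ or $\lambda=b'/b\ge c$. Assume the latter, and assume $\lambda<1$, since otherwise $\delta=0$. Then $\sin\pi\lambda\ge c\delta$.

Let $\mu_1=(1-\zeta^2)\nu_1$ and $\mu_2=(1-\zeta^2)\nu_2^\lambda$. Both have mass at most $1$. By Lemma~\ref{bridge} and \eqref{kernel},
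\begin{equation}\label{leak}
\mu_2(z\ge s)\ge c\,\delta e^{-2s}\qquad(s\ge0).
\end{equation}
Regard $D=F_{\nu_2^\lambda}-F_{\nu_1}$ as a function of $x=\tanh(t/2)$. By \eqref{scale}, its mean square under $t\sim\cN(0,b^2)$ is at most $\rho^2$. Since $dx\le dt/2$,
\begin{equation}\label{window}
\int_{|x|\le\tanh(s/2)}D(x)^2\,dx\le Cb\rho^2e^{s^2/(2b^2)}\qquad(s>0).
\end{equation}
Put $\kappa=\tanh(A/2)$.

\emph{Proof of \eqref{stab1}.} By \eqref{kernel}, $D(x)=\sum_jD_jx^j$, where
\[
D_j=\int(-\zeta)^{j-1}\,d(\mu_2-\mu_1),\qquad |D_j|\le2\qquad(j\ge1).
\]
Let $h=c_3b$, where the constant $c_3$ is small enough that $h\le\min\{1/2,\tanh(b/2)\}$ for all $b\le d$. Apply \eqref{window} with $s=b$. The Taylor polynomial of degree $2N+1$ of $\xi\mapsto D(h\xi)$ then has $L^2[-1,1]$ norm at most $C(c_3^{-1/2}\rho+h^{2N+2})$. Expansion in Legendre polynomials bounds the coefficients of a polynomial of degree $k$ by $C^{k+1}$ times this norm.

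Let $P(\zeta)=T_N(\zeta/\kappa)$, so that $\|P\|_1\le(3/\kappa)^N$. The preceding bounds give, with $C$ independent of $c_3$,
\[
\Big|\int P\,d(\mu_2-\mu_1)\Big|\le\|P\|_1\max_{1\le j\le N+1}|D_j|\le C^{N+1}\big(c_3^{-1/2}\rho h^{-N-1}+h^{N+1}\big).
\]
Choose first $c_3$ and then $c_1$ small. The right side is then at most $1$ whenever $\rho\le(c_1b)^{N+1}$.

Since $N$ is even, $-1\le P\le P(1)=\cosh(g(A)N)$ on $[-1,1]$, and $P\le1$ on $[-\kappa,\kappa]$. Thus $\int P\,d\mu_1\le1+wP(1)$. Markov's polynomial inequality gives $|P'|\le N^2P(1)$ on $[-1,1]$. So $P\ge P(1)/2$ when $\zeta\ge1-1/(2N^2)$, and in particular when $z\ge\ln(4N^2)$. By \eqref{leak},
\[
\int P\,d\mu_2\ge c\,\delta N^{-4}P(1)-1 .
\]
Combining the three bounds gives $c\,\delta N^{-4}P(1)\le3+wP(1)$, which implies \eqref{stab1}.

\emph{Proof of \eqref{stab2}.} Put $x_0=\tanh(\tau/2)$ and $q=\phi(x_0\zeta)$. For $x=x_0\cos\theta$,
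\[
\frac1{1+x\zeta}=(1+q^2)\sum_{j\ge0}(-q)^jU_j(\cos\theta).
\]
Now $x/(1+x\zeta)=\zeta^{-1}(1-1/(1+x\zeta))$ and $\zeta^{-1}=x_0(1+q^2)/(2q)$. The coefficient of $U_{N+1}$ in $x/(1+x\zeta)$ is therefore $x_0(1+q^2)^2q^N/2$, and this also holds at $\zeta=0$ by continuity. By \eqref{kernel} and orthogonality,
\[
\frac{x_0}{2}\int(1+q^2)^2q^N\,d(\mu_2-\mu_1)=\frac2\pi\int_0^\pi D(x_0\cos\theta)\sin((N+2)\theta)\sin\theta\,d\theta .
\]
The right side is at most $\frac{2}{\pi x_0}\int_{-x_0}^{x_0}|D|\,dx$, which by \eqref{window} is at most $C\rho e^{\tau^2/(4b^2)}$.

The integrand on the left is nonnegative because $N$ is even. It is at most $4$ everywhere, and at most $4e^{-g(A)N}$ when $|z|\le A$. Its $\mu_1$-integral is therefore at most $4(e^{-g(A)N}+w)$. When $z\ge\tau$, the inequality $\cosh\tau\ge e^{\tau-1}$ gives
\[
x_0\zeta\ge x_0^2=\frac{\cosh\tau-1}{\cosh\tau+1}\ge\tanh\frac{\tau-1}{2},
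\]
so $q\ge e^{-g(\tau-1)}$. By \eqref{leak}, the $\mu_2$-integral is at least $c\,\delta e^{-2\tau-g(\tau-1)N}$. Since $x_0\ge\tanh1$, this proves \eqref{stab2}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{reduce}]
Split the sample into two halves.

\emph{The direction.} As in \cite{plan}, let $\bM$ be the average of $(2y_i-1)\bX_i$ over the first half, and let $\bM_r$ be a best rank-$r$ approximation of $\bM$. Put $\widehat\bH=\bM_r/\|\bM_r\|_F$, or any unit matrix if $\bM_r=0$. Gaussian integration by parts gives $\E\bM=\alpha\bB$, where $\alpha=\E F_\nu'(\|\bB\|_FG)\ge c$ by \eqref{stein}.

Multiplying $(2y_i-1)\bX_i$ by an independent random sign produces a standard Gaussian matrix. Symmetrization therefore gives $\E\|\bM-\alpha\bB\|_{\rm op}^2\le C(m_1+m_2)/n$. The matrix $\bM_r-\alpha\bB$ has rank at most $2r$ and operator norm at most $2\|\bM-\alpha\bB\|_{\rm op}$. Since $\eta$ is the distance from $\bB$ to the line through $\widehat\bH$,
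\[
\eta^2\le\min\big\{d^2,\ \|\bB-\bM_r/\alpha\|_F^2\big\}\le\min\big\{d^2,\ 8r\alpha^{-2}\|\bM-\alpha\bB\|_{\rm op}^2\big\}.
\]
Taking expectations proves the first claim.

\emph{The regression function.} Condition on the first half. In the second half, $t_i=\langle\widehat\bH,\bX_i\rangle$ is standard normal, and $\langle\bB,\bX_i\rangle-b_1t_i$ is an independent $\cN(0,\eta^2)$ variable. Hence
\[
\E[2y_i-1\mid t_i]=f(t_i),\qquad f=F_{\nu_{[\eta]}}(b_1\,\cdot).
\]
The function $f$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}t|\le\pi/(2d)$.

Divide $[-L,L]$ into $O(L)$ intervals of length at most $1/d$. Let $V$ be the space of functions that are polynomials of degree at most $\lceil L\rceil$ on each interval and vanish outside $[-L,L]$. Then $\dim V=O(L^2)$. Taylor expansion at the midpoints, Cauchy's estimates and the Gaussian tail bound show that the distance from $f$ to $V$ in $\|\cdot\|$ is at most $C\pi^{-L}+Ce^{-L^2/4}\le C/n$. Let $(e_j)$ be an orthonormal basis of $V$ for this norm.

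Split the second half into $\lceil8L\rceil$ blocks of equal size, discarding any remainder. In each block, estimate the coefficient of $e_j$ in $f$ by the average of $(2y_i-1)e_j(t_i)$. Each summand has variance at most $1$, so each block estimate of $f$ has mean squared error at most $CL^3/n$. It therefore lies within $\rho_0=L^2/(4\sqrt n)$ of $f$ with probability at least $3/4$, for large $n$.

We finish with the standard median trick. By Hoeffding's inequality, with probability at least $1-1/n$ more than half of the block estimates lie within $\rho_0$ of $f$. Let $\hat f$ be the first block estimate that is within $2\rho_0$ of more than half of them, or $0$ if there is none. On the above event such an estimate exists, and $\|\hat f-f\|\le3\rho_0<L^2/\sqrt n$.
\end{IEEEproof}

\end{document}
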